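# Maximum Likelihood for Gaussian Processes with a Warped RBF Kernel: Consistency and a Sharp Criterion for Nearly Root-$n$ Estimation of a Parametric Feature Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonstationary Gaussian processes (GPs) are often built by passing the inputs through a learned feature map and then applying a radial basis function (RBF) kernel. Spatial deformation, input warping and deep kernel learning all use this construction. On a fixed domain, the variance and lengthscale of a stationary RBF kernel can be estimated only at logarithmic rates. We show that the feature map can be far easier to estimate.

We consider one noisy realization of a correctly specified model on a space-filling design. The feature maps are $C^2$ with surjective differentials, and form a compact finite-dimensional family that is identifiable modulo affine maps. We prove that the maximum likelihood estimator (MLE) of the map is consistent. It converges at the rate $n^{-1/2+o(1)}$ if the tangent directions of the family cannot be approximated at a factorial rate by polynomials in the features. If this condition fails, every estimator loses a power of $n$ along a subsequence, in the local minimax sense.

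Under the condition, the joint MLE is asymptotically normal after a random normalization, and the other parameters are estimated as well as if the map were known. For invertible residual tanh networks that are also identifiable to first order, the condition holds and the optimal rate is $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$.

## 1 Introduction

A stationary GP treats every part of its domain alike, which is often unrealistic. A standard remedy is to evaluate a stationary kernel on transformed inputs. With the RBF kernel this gives

$$K(x,x')=s\exp\Big(-\frac{|\psi_\beta(x)-\psi_\beta(x')|^2}{2l^2}\Big),\tag{1.1}$$

where $s$ is the variance, $l$ is the lengthscale, and $\psi_\beta$ is a feature map with parameter $\beta$. The construction is called deformation in spatial statistics (Sampson and Guttorp, 1992) and input warping in Bayesian optimization (Snoek et al., 2014). When $\psi_\beta$ is a neural network, it is deep kernel learning (Calandra et al., 2016; Wilson et al., 2016). A common practice is to maximize the Gaussian likelihood over $\beta$, $s$, $l$ and the noise variance $t$ together.

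For the stationary RBF kernel in dimension $p$, the fixed-domain behavior of this procedure was recently determined by Qaqish, Banerjee and Li (2026), abbreviated QBL below. With $b_n=\log n/\log\log n$, they obtained the optimal rates $b_n^{-p/2}$ for $s$ and $b_n^{-p/2-1}$ for $l$. The rates are slow because only $O(b_n^p)$ components of the field rise above the noise.

This suggests that learning a whole feature map is hopeless. Existing methods for deformed fields offer no help, because they read the deformation from the roughness of the path, and RBF paths are entire functions. So the basic question is this: *does maximum likelihood recover the feature map from one realization, and how quickly?*

We answer it for smooth finite-dimensional families of full-rank maps, under correct specification and space-filling sampling.

1. If the family is identifiable modulo affine maps, the MLE of $\beta$ is consistent.
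2. Under an approximation condition (T) on the tangent directions, its error is at most $n^{-1/2+o(1)}$. If (T) fails, a local minimax bound rules out this rate.
3. Under (T), the joint MLE is asymptotically normal after normalization by a matrix that depends on the realized path. Wald and likelihood ratio confidence sets for $\beta$ are valid, and estimating $\beta$ has no first-order effect on $(s,l,t)$.
4. For invertible residual tanh networks of any fixed depth, (T) is equivalent to first-order identifiability modulo affine maps. The optimal rate then misses $n^{-1/2}$ by a factor $e^{\Theta(b_n)}$.

The small effective dimension of the field explains both the slow and the fast rates. Changing $s$ or $l$ alters the variances of a few visible components. Changing $\beta$ moves the subspace that those components span, and all $n$ observations help to detect the movement.

Section 2 reviews the model and earlier work. Section 3 states the results and outlines the proofs, Section 4 gives examples, and Section 5 discusses limitations. The appendices contain the proofs.

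## 2 Background and related work

### 2.1 Background

Let $\mathcal X\subset\mathbb R^p$ be a closed cube and let $\psi_\beta:\mathcal X\to\mathbb R^q$, where $1\le q\le p$ and $\beta\in\mathcal B\subset\mathbb R^d$. Let $G$ be the centered GP on $\mathbb R^q$ with kernel $s\exp\{-|y-y'|^2/(2l^2)\}$. At deterministic sites $x_i=x_{n,i}\in\mathcal X$ we observe

$$Y_i=G(\psi_\beta(x_i))+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $\varepsilon_i$ are independent $N(0,t)$ variables, independent of $G$. Write $\theta=(s,l,t)$, and let $\Sigma_{\theta,\beta}$ be the covariance matrix of $Y$. Up to a constant, the log likelihood is

$$\ell_n(\theta,\beta)=-\tfrac12\log\det\Sigma_{\theta,\beta}-\tfrac12Y^\top\Sigma_{\theta,\beta}^{-1}Y .$$

The MLE $(\hat\theta,\hat\beta)$ is any measurable global maximizer over $\Theta\times\mathcal B$.

### 2.2 Related work on inference for deformed fields

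Perrin and Meiring (1999) studied when the covariance function determines a deformation. Guyon and Perrin (2000) and Anderes and Chatterjee (2009) used quadratic variations to recover deformations of rough planar fields from one realization, and Anderes and Stein (2008) proposed a local likelihood method. The consistency theorem of Anderes and Chatterjee is nonparametric, which ours is not. It requires noiseless grid data from a nondifferentiable field, and it does not concern the MLE.

For stationary fields, Qaqish and Li (2025) settled identifiability for a class of holomorphic kernels, and QBL developed the likelihood theory for the RBF kernel. Simas and Wallin (2026) and Castruccio (2026a,b) treat stationary fields with power-law spectral tails. None of these results covers (1.1) with an unknown nonlinear map. We use the theory of QBL for the model in which $\beta$ is known.

When $q<p$ and $\psi_\beta$ is linear, the model is an index model, where root-$n$ estimation is classical (Härdle, Hall and Ichimura, 1993). That argument uses the level sets of the regression function. It gives nothing for an invertible map, since every function of $x$ is then a function of $\psi_\beta(x)$. To our knowledge, no fixed-domain consistency theorem was available for the MLE of a general parametric deformation of an RBF field.

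## 3 Theory

### 3.1 Problem setup, assumptions, and notations

Let $(\theta_0,\beta_0)$ be the true parameter and write $\psi_0=\psi_{\beta_0}$.

**Assumption 1 (Parameters and maps).** The set $\Theta\subset(0,\infty)^3$ is a compact box, $\mathcal B$ is compact and convex, and $(\theta_0,\beta_0)$ is an interior point. The map $(\beta,x)\mapsto\psi_\beta(x)$ is $C^2$ near $\mathcal B\times\mathcal X$, and $D_x\psi_\beta(x)$ has rank $q$ on that set.

**Assumption 2 (Space-filling design).** The fill distance $\rho_n=\sup_{x\in\mathcal X}\min_i|x-x_i|$ is $O\{(\log n/n)^{1/p}\}$.

**Assumption 3 (Identifiability modulo affine maps).** If $\beta\ne\beta_0$, then $\psi_0$ is not an affine function of $\psi_\beta$.

Assumption 2 holds for grids. It holds almost surely for independent sites whose density is bounded below (QBL, Lemma A.17). Assumption 3 separates $\beta$ from rigid motions, which leave the law unchanged, and from linear rescalings, which play the role of lengthscales.

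The rate is governed by the tangent fields

$$V_h(x)=\sum_{a=1}^dh_a\,\partial_{\beta_a}\psi_\beta(x)\big|_{\beta=\beta_0}\in\mathbb R^q,\qquad h\in\mathbb R^d .$$

Let $\mathcal P_m$ be the polynomials on $\mathbb R^q$ of degree at most $m$, and let $\|\cdot\|_\infty$ be the supremum norm on $\mathcal X$. Define

$$E_m(f)=\min_{P\in\mathcal P_m}\|f-P\circ\psi_0\|_\infty,\qquad e_m=\min_{|h|=1}\max_{j\le q}E_m(V_{h,j}).$$

The sequence $e_m$ is nonincreasing. The inequality $e_1>0$ is the first-order form of Assumption 3. Our criterion is

$$\log(1/e_m)=o(m\log m).\tag{T}$$

It holds, for example, if $e_m\ge c^m$ for some $c>0$.

Put $\dot F_h(x)=\nabla G(\psi_0(x))^\top V_h(x)$, and let $\dot F$ be the $n\times d$ matrix with $\dot Fh=(\dot F_h(x_i))_i$. With $\Sigma_0=\Sigma_{\theta_0,\beta_0}$, define

$$\mathcal J_n=\dot F^\top\Sigma_0^{-1}\dot F,\qquad \kappa_n=b_n+\log^+(1/e_{13b_n}),\qquad D_n=\operatorname{diag}(b_n^{q/2},b_n^{q/2+1},\sqrt n).$$

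Noninteger degrees are rounded up. Condition (T) gives $\kappa_n=o(\log n)$. Let $\tilde\theta$ be the MLE of $\theta$ when $\beta_0$ is known, and let $\mathcal I_n$ be the Fisher information at $\theta_0$ in that model. Constants $c,C>0$ may change from line to line and do not depend on $n$ or $m$.

### 3.2 MLE asymptotics

**Theorem 3.1.** Suppose that Assumptions 1–3 hold.

(i) **Consistency.** $\hat\beta\to\beta_0$ in probability. If $e_1>0$, then $|\hat\beta-\beta_0|\le C(\log n)^{-1/12}$ with probability tending to one.

Suppose in addition that (T) holds.

(ii) **Rate.** With probability tending to one,

$$|\hat\beta-\beta_0|\le n^{-1/2}e^{C\kappa_n}=n^{-1/2+o(1)} .$$

(iii) **Information.** $\|\mathcal J_n\|=O_{\mathbb P}(n)$, and $\mathcal J_n\succeq ne^{-C\kappa_n}I_d$ with probability tending to one.

(iv) **Oracle property and joint normality.** $D_n(\hat\theta-\tilde\theta)\to0$ in probability, and

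$$\big(\mathcal I_n^{1/2}(\hat\theta-\theta_0),\ \mathcal J_n^{1/2}(\hat\beta-\beta_0)\big)\Longrightarrow N_{3+d}(0,I).$$

In particular, $\hat s$, $\hat l$ and $\hat t$ keep the rates $b_n^{-q/2}$, $b_n^{-q/2-1}$ and $n^{-1/2}$. The nonlinear part of the feature map is thus estimated much more accurately than its overall scale. The matrix $\mathcal J_n$ depends on the realized gradient of $G$. Random normalizations of this kind are familiar from non-ergodic models (Basawa and Scott, 1983).

**Remark 3.2 (Uniformity and anisotropy).** Part (ii) holds uniformly over $\beta_0$ in a compact set $\mathcal B_0\subset\operatorname{int}\mathcal B$, provided Assumption 3 holds at each of its points and $e_m$ is replaced by its infimum over $\mathcal B_0$, in (T) and in $\kappa_n$. Parts (i) and (ii) also hold if $l^{-2}$ is replaced by an unknown matrix in a compact set of positive definite matrices. See Appendix B.2.

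### 3.3 Minimax optimality

The same sequence $e_m$ limits every estimator.

**Theorem 3.3.** Suppose that Assumption 1 holds, and let the sites in $\mathcal X$ be arbitrary. Put

$$r_n=n^{-1/2}\min\{1/e_{b_n/4},\ n^{1/10}\}.$$

There are $c>0$ and points $\beta_n$ with $|\beta_n-\beta_0|=2cr_n$ such that, for large $n$, every estimator $\check\beta$ satisfies

$$\max_{\beta\in\{\beta_0,\beta_n\}}\mathbb P_{\theta_0,\beta}\{|\check\beta-\beta|\ge cr_n\}\ge\tfrac14 .$$

Always $r_n\ge cn^{-1/2}$. If (T) fails, there is $\gamma>0$ such that $r_n\ge n^{-1/2+\gamma}$ for infinitely many $n$.

Thus the exponent in Theorem 3.1(ii) is optimal, and (T) is necessary for attaining it uniformly near $\beta_0$. This remains so when $\theta_0$ is known.

### 3.4 Confidence sets

Let $\hat g$ be the kriging predictor of $G$ under the fitted parameters. Let $\hat F$ be the $n\times d$ matrix with entries $\nabla\hat g(\psi_{\hat\beta}(x_i))^\top\partial_{\beta_a}\psi_{\hat\beta}(x_i)$, and put $\hat{\mathcal J}_n=\hat F^\top\Sigma_{\hat\theta,\hat\beta}^{-1}\hat F$.

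**Corollary 3.4.** Under Assumptions 1–3 and (T), $\mathcal J_n^{-1/2}\hat{\mathcal J}_n\mathcal J_n^{-1/2}\to I_d$ in probability. Both

$$(\hat\beta-\beta_0)^\top\hat{\mathcal J}_n(\hat\beta-\beta_0)\qquad\text{and}\qquad2\{\ell_n(\hat\theta,\hat\beta)-\ell_n(\tilde\theta,\beta_0)\}$$

converge in law to $\chi^2_d$.

Neither confidence set requires knowledge of $e_m$ or of the exact rate.

### 3.5 Proof outline and key ideas

**From the likelihood to a functional equation.** The MLE produces an entire function $\hat g$ of controlled growth with $\hat g\circ\psi_{\hat\beta}\approx G\circ\psi_0$. We must show that this forces $\psi_0$ to be nearly affine in $\psi_{\hat\beta}$, simultaneously for all candidate values of $\beta$.

**Rigidity.** Let $H$ be a coordinate of $\psi_0$ along a curve on which $\psi_\beta$ is affine. If the approximate equation is not extremely unlikely, a small-ball argument gives entire approximations to $W,WH,WH^2,WH^4,\dots$ for a common weight $W$. The identities among these functions continue into the complex plane. Repeated squaring then shows that $H$ grows more slowly than a quadratic, so it is nearly affine. This is a quantitative relative of Pólya's (1926) theorem on the growth of composite entire functions.

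**The fast rate.** Near $\beta_0$, the equation says that $\dot F_{\hat\beta-\beta_0}$ is close to a polynomial in $\psi_0$. We show that under (T) this almost surely fails in every direction at once. For $q\ge2$ the proof adapts the Cauchy integral in Hartogs' extension theorem.

**The limit law.** At this scale the likelihood is that of a linear regression on the columns of $\dot F$. These regressors depend on the field, but essentially only through its low-degree components. The regression score is driven by the remaining components and the noise, so it is conditionally Gaussian.

## 4 Examples

**Proposition 4.1.** Under Assumption 1, $e_m\ge c^m$ for $m\ge1$ in each of the following cases.

(a) **Localized deformations.** All $\psi_\beta$ agree on some nonempty open subset of $\mathcal X$, and $h\mapsto V_h$ is injective.

(b) **Linear dimension reduction.** $\psi_\beta(x)=x'+\beta x''$, where $x=(x',x'')$ and $\beta$ is a $q\times(p-q)$ matrix.

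(c) **Invertible residual networks.** Here $q=p$, $e_1>0$, and $\psi_\beta$ is a composition of finitely many layers

$$x\mapsto x+\sum_ja_j\tanh(w_j^\top x+c_j),\qquad\sum_j|a_j||w_j|<1,$$

whose weights are $C^2$ functions of $\beta$.

In case (c), the bound is uniform on compact sets of $\beta_0$ on which $e_1>0$. Moreover, $e_m\le Ce^{-c'm}$ for some $c'>0$.

Case (a) covers spline or bump-function deformations that leave a small patch fixed. The networks in (c) are of the type introduced by Behrmann et al. (2019); related feature extractors are combined with RBF processes by Liu et al. (2020). Theorems 3.1 and 3.3 and Remark 3.2 give the following.

**Corollary 4.2.** In case (c), suppose that Assumptions 1 and 2 hold, and that Assumption 3 and $e_1>0$ hold throughout a closed ball $\mathcal B_0\subset\operatorname{int}\mathcal B$. Uniformly over $\mathcal B_0$, the error of $\hat\beta$ is at most $n^{-1/2}e^{Cb_n}$ with probability tending to one. For large $n$, every estimator has error at least $n^{-1/2}e^{cb_n}$ with probability at least $1/4$ at some point of $\mathcal B_0$.

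The identifiability conditions depend on the architecture, and $\mathcal B$ must exclude its sign and permutation symmetries. They hold, for instance, for the single unit $x+a\tanh(w^\top x+c)$ with $\beta=(a,w,c)$, $a\neq0$ and $w_1>0$. To see this, extend an affine relation analytically to $\mathbb R^p$ and let $x\to\infty$ along rays.

For a contrasting example, take $\psi_\beta(x)=x+\beta x^2$ on $[0,1]$ with $|\beta|\le1/4$. At $\beta_0=0$ we have $e_1>0=e_2$. The MLE is consistent, but the local minimax rate is no faster than $n^{-2/5}$.

## 5 Discussion and future work

Logarithmic rates are not a general feature of parameter estimation with RBF kernels. Under our assumptions and (T), the parameters describing nonstationarity are estimated at almost the parametric rate, and standard likelihood confidence sets for them are valid. These statements are asymptotic, and we have not studied their finite-sample accuracy. They also rely on the latent kernel being exactly RBF.

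Several questions remain. When (T) fails, we have not determined the exact rate. The limit law is proved only for a scalar lengthscale. Assumption 1 excludes ReLU networks, maps into more than $p$ dimensions, and families whose dimension grows with $n$. Finally, the two constants in Corollary 4.2 are not matched.

## Appendices: Overview

Appendix A states the quoted results and the lemmas. Appendix B proves the main results, and Appendix C proves the lemmas. Bounds on random quantities that contain $n^{o(1)}$ hold with probability tending to one, and tight random factors are absorbed into them. We repeatedly use that $C^m=n^{o(1)}$ and $m^m=n^{a+o(1)}$ when $m=ab_n$.

## A Lemmas

### A.1 Notation and quoted results

Put $\omega_l(y)=\exp\{-\sum_jy_j^2/(2l^2)\}$. The features

$$\phi_{\alpha,\theta}(y)=\sqrt s\,\omega_l(y)\,y^\alpha/(l^{|\alpha|}\sqrt{\alpha!})$$

form an orthonormal basis of the reproducing kernel Hilbert space $(\mathcal H_\theta,\|\cdot\|_\theta)$ (Steinwart, Hush and Scovel, 2006). We write $G=\sum_\alpha\xi_\alpha\phi_{\alpha,\theta_0}$ with independent standard normal $\xi_\alpha$. Let $G_m$ be the sum over $|\alpha|\le m$, and let $T_mg$ be the Taylor polynomial of $g$ of degree $m$ at $0$.

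For entire $g$, put $\|g\|_{\mathcal F}=\sup_{z\in\mathbb C^q}|g(z)|e^{-2|z|^2/l_-^2}$, where $l_-$ is the smallest lengthscale in $\Theta$. The norm $\|g\|_{C^2}$ is taken on a fixed complex ball containing the unit polydisc and every $\psi_\beta(\mathcal X)$.

Let $S_\beta g=(g(\psi_\beta(x_i)))_i$, $S_0=S_{\beta_0}$ and $\Sigma_\theta=\Sigma_{\theta,\beta_0}$. With the adjoint taken in $\mathcal H_\theta$, we have $\Sigma_{\theta,\beta}=S_\beta S_\beta^*+tI$ and

$$v^\top\Sigma_{\theta,\beta}^{-1}v=\min_g\{\|g\|_\theta^2+|v-S_\beta g|^2/t\}.\tag{A.1}$$

The minimizer is $g=S_\beta^*\Sigma_{\theta,\beta}^{-1}v$. It satisfies $\|g\|_\theta\le C|v|$ and $|S_\beta g|\le|v|$.

We use the following results of QBL, in dimension $q$. Items (Q3)–(Q5) require a polynomially small fill distance on some cube, which holds for the sites $\psi_0(x_i)$. Write $\operatorname{Aff}(P,P')=\int\sqrt{dP\,dP'}$ and $\Lambda(\theta)^2=\log^2(s/s_0)+b_n^2\log^2(l/l_0)$.

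- **(Q1)** (Lemma A.8.) Uniformly over $\theta$ and over sites in a bounded set, $\Sigma^{-1/2}(\partial_s^i\partial_l^j\Sigma)\Sigma^{-1/2}$ has operator norm $O(b_n^j)$ and Frobenius norm $O(b_n^{q/2+j})$, for $1\le i+j\le3$.
- **(Q2)** (Lemma A.9.) The covariance matrix of the Taylor coefficients $(\sqrt{\alpha!}\,[y^\alpha]G)_{|\alpha|\le m}$ is at least $e^{-Cm}I$.
- **(Q3)** (Lemma A.10.) $\operatorname{Aff}(P_{\theta,\beta_0},P_{\theta_0,\beta_0})\le C\exp\{-cb_n^q\min(\Lambda^2,\Lambda)\}$.
- **(Q4)** (Corollary A.7, as applied in the proof of Lemma A.12.) For $H\ge0$,
$$\mathbb E\sup_{|D_n(\theta-\theta_0)|\ge H}e^{\{\ell_n(\theta,\beta_0)-\ell_n(\theta_0,\beta_0)\}/2}\le Ce^{-c\min(H^2,\,b_n^{q/2}H)}.$$
- **(Q5)** (Theorem 3.1 and Lemma A.14.) The matrix $J_n=D_n^{-1}\mathcal I_nD_n^{-1}$ satisfies $cI\preceq J_n\preceq CI$. With $\Delta_n$ the normalized score, $\ell_n(\theta_0+D_n^{-1}v,\beta_0)-\ell_n(\theta_0,\beta_0)=v^\top\Delta_n-\frac12v^\top J_nv+o_{\mathbb P}(1)$ uniformly on bounded sets. Also $D_n(\tilde\theta-\theta_0)=J_n^{-1}\Delta_n+o_{\mathbb P}(1)$ and $\mathcal I_n^{1/2}(\tilde\theta-\theta_0)\Rightarrow N_3(0,I)$.
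- **(Q6)** (Lemma A.5 and the proof of Lemma A.11, following Ibragimov and Has'minskii, 1981.) Let $P_v=N(0,\Sigma_v)$, with $v$ in a compact convex subset of a unit cube of fixed dimension. If the matrices $\Sigma_v^{-1/2}(\partial_{v_a}\Sigma_v)\Sigma_v^{-1/2}$ have bounded Frobenius norm, then for every nondegenerate Gaussian law $P$,
$$\mathbb E_P\sup_v(dP_v/dP)^{1/2}\le C\sup_v\operatorname{Aff}(P_v,P)^{1/2}.$$

We also use three classical facts.

- **Bernstein–Walsh inequality.** A polynomial of degree $m\geq1$ bounded by $1$ on a real ball $B(y,r)$ is bounded by $\{C(1+|z-y|/r)\}^m$ at any complex point $z$.
- **Two-constants theorem** (Ransford, 1995). If a holomorphic function is bounded by $M$ on a planar domain and by $\epsilon\le M$ on a segment in it, then it is bounded by $\epsilon^{\mu}M^{1-\mu}$ at points where the segment has harmonic measure at least $\mu$.
- **Cartan's estimate** (Levin, 1980, Chapter I, Theorem 11 and its proof). Let $f$ be holomorphic with $|f|\le e^M|f(\zeta_0)|\ne0$ on $|\zeta-\zeta_0|\le2eR$, and let $0<\eta<1$. On $|\zeta-\zeta_0|\le R$, outside at most $M$ discs of total radius at most $4\eta R$, we have $|f|\ge|f(\zeta_0)|\exp[-M\{2+\log(3e/2\eta)\}]$.

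### A.2 Auxiliary lemmas

Assumption 1 is in force throughout. Assumption 2 is used in the statements that involve the sites.

**Lemma A.1 (Entire functions and sampling).** The following hold uniformly in $\theta$, $\beta$ and $m\ge1$.

(a) $\|g\|_{\mathcal F}\le C\|g\|_\theta$ and $\|g-T_mg\|_{C^2}\le C^mm^{-m/2}\|g\|_{\mathcal F}$. Also $\mathbb E\|G\|_{\mathcal F}^2+\mathbb E\|G_m\|_{\mathcal F}^2\le C$ and $\mathbb E\|G-G_m\|_{C^2}^2\le C^mm^{-m}$.

(b) For $P\in\mathcal P_m$, $|P(z)|\le\{C(1+|z|)\}^m\|P\circ\psi_\beta\|_\infty$ and $\|P\|_{C^2}\le C^m\|P\circ\psi_\beta\|_\infty$.

(c) If $f$ has Lipschitz constant at most $L\|f\|_\infty$, with $1\le L\le c/\rho_n$, then $\sum_if(x_i)^2\ge c(L\rho_n)^{-p}\|f\|_\infty^2$.

(d) $\|g\|_{C^2}\le n^{-1/2+o(1)}(|S_\beta g|+\|g\|_{\mathcal F})$. In particular, the minimizer in (A.1) has $\|g\|_{C^2}\le n^{-1/2+o(1)}|v|$.

**Lemma A.2 (The fitted function).** The following hold with probability tending to one.

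(a) Every vector of the form $u=S_\beta g_1+S_0g_2+(\nabla g_3(\psi_0(x_i))^\top V_h(x_i))_i$, with $\beta\in\mathcal B$ and $|h|\le1$, satisfies

$$|\varepsilon^\top u|\le(\log n)^q|u|+n^{-2}\textstyle\sum_j\|g_j\|_{\mathcal F}.$$

(b) $\|\hat g\|_{\mathcal F}+|S_{\hat\beta}\hat g-S_0G|\le(\log n)^{q+1}$ and $\|\hat g\circ\psi_{\hat\beta}-G\circ\psi_0\|_\infty\le n^{-1/(p+3)}$. Moreover, $|\hat t-t_0|\le n^{-1/2+o(1)}$.

The next three lemmas give consistency.

**Lemma A.3 (Small-ball alternative).** Let $Z=Z'+\sum_{i\le D}\xi_iv_i$, where the $v_i$ are fixed and the $\xi_i$ are independent standard normal variables, independent of $Z'$. Let $N$ be a continuous seminorm, $A>0$ and $J\ge1$. Then either $\mathbb P\{N(Z)\le1\}\le(2\sqrt D/A)^J$, or $N(\sum_ic_iv_i)\le A|c|$ for all $c$ in a subspace of $\mathbb R^D$ of codimension less than $J$.

**Lemma A.4 (Rigidity).** Fix $C_0$, and let $r$ be sufficiently large. Let $\gamma:[-1,1]\to\mathbb R^q$ have supremum norm and Lipschitz constant at most $C_0$. Suppose that some coordinate of $\gamma$ has uniform distance at least $r^{-1/3}$ from the affine functions. Then, with probability at least $1-e^{-r^4/2}$, no entire function $f$ satisfies both

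$$|f(\zeta)|\le e^{r^2+C_0|\zeta|^2}\ \text{ on }\mathbb C,\qquad|G\circ\gamma-f|\le e^{-r^{7/2}}\ \text{ on }[-1,1].\tag{A.2}$$

Call a $1$-Lipschitz curve $\sigma:[-1,1]\to\mathcal X$ a *$\beta$-segment* if $\psi_\beta\circ\sigma$ is affine, possibly constant. Let $\nu(\beta)$ be the supremum, over $j$ and all $\beta$-segments, of the uniform distance from $\psi_{0,j}\circ\sigma$ to the affine functions.

**Lemma A.5 (Segments detect nonlinearity).** Under Assumption 3, $\nu$ is bounded away from zero outside each neighborhood of $\beta_0$. If also $e_1>0$, then $\nu(\beta)\ge c|\beta-\beta_0|$.

The next lemma transfers (T) from the tangent fields to the random function $\dot F_h$.

**Lemma A.6 (Transversality).** Assume (T) and put $\tau_m=m+\log^+(1/e_{3m})$. There is a constant $K$ such that, almost surely for all large $m$,

$$\min_{|h|=1}E_m(\dot F_h)\ge\delta_m:=e^{-K\tau_m}.\tag{A.3}$$

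With probability tending to one, for all $h\in\mathbb R^d$ and $P\in\mathcal P_{4b_n}$,

$$|\dot Fh-S_0P|\ge\sqrt n\,e^{-C\kappa_n}|h|.\tag{A.4}$$

The last three lemmas give the limit law. Put $G^\circ=G_{b_n/4}$, and define $\dot F^\circ$ like $\dot F$, with $G^\circ$ in place of $G$. Lemma A.1 gives $\|G-G^\circ\|_{C^2}\le n^{-1/8+o(1)}$.

**Lemma A.7 (Linearization).** Uniformly over $\theta\in\Theta$ and $|h|\le n^{-1/2+1/100}$,

$$\ell_n(\theta,\beta_0+h)=\ell_n(\theta,\beta_0)+(\dot F^\circ h)^\top\Sigma_\theta^{-1}Y-\tfrac12(\dot F^\circ h)^\top\Sigma_\theta^{-1}\dot F^\circ h+o_{\mathbb P}(1).$$

**Lemma A.8 (Decoupling).** Let $g^\circ$ lie in the span of $\{\phi_{\alpha,\theta_0}:|\alpha|\le b_n/4\}$. Uniformly over $\theta\in\Theta$ with $|l-l_0|\le b_n^{-1/2}$,

$$|\Sigma_\theta^{-1}S_0g^\circ|\le n^{-1/8+o(1)}\|g^\circ\|_{\theta_0}.$$

**Lemma A.9 (Preliminary localization).** If $|\hat\beta-\beta_0|\le n^{-1/2+o(1)}$, then $\Lambda(\hat\theta)=o_{\mathbb P}(\log b_n)$.

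## B Proofs of the main results

### B.1 Proof of Theorem 3.1

**Part (i).** Let $r=(\log n)^{1/4}$. In the set $\{\beta:\nu(\beta)>r^{-1/3}\}$ choose a net of mesh $e^{-2r^{7/2}}$ and cardinality $n^{o(1)}$. For each net point, fix a segment $\sigma$ that witnesses the inequality.

Suppose that $\hat\beta$ lies in this set, and let $\beta$ be the nearest net point. Write $\psi_\beta(\sigma(\zeta))=y+\zeta v$, where $y$ and $v$ are bounded. On the event in Lemma A.2(b), the function $f(\zeta)=\hat g(y+\zeta v)$ satisfies (A.2) with $\gamma=\psi_0\circ\sigma$. By Lemma A.4 and a union bound, this has probability at most $n^{-1/2+o(1)}$.

Hence $\nu(\hat\beta)\le(\log n)^{-1/12}$ with probability tending to one. Lemma A.5 gives both claims.

**Part (ii).** Fix a large constant $A$. We may work on the event that $\|G\|_{\mathcal F}\le A$, that (A.3) holds for $m\ge A$, and that (A.4), Lemma A.2(b) and the bound in (i) hold. Put

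$$\hat h=\hat\beta-\beta_0,\qquad\epsilon=\max\{|\hat h|,n^{-1/(2p+6)}\},\qquad f=\hat g\circ\psi_{\hat\beta}-G\circ\psi_0 .$$

Then $\|f\|_\infty\le\epsilon^2$. Since $\epsilon\le C(\log n)^{-1/12}$, we also have $\|\hat g\|_{\mathcal F}\le\epsilon^{-C}$. We can therefore choose $m$ with $m\log m\asymp\log(1/\epsilon)$ so that the degree-$m$ Taylor remainders of $\hat g$ and $G$ have $C^2$ norm at most $\epsilon^2$. For this $m$, both $C^m$ and $1/\delta_m$ are $\epsilon^{-o(1)}$.

Lemma A.1(b), applied to $T_m\hat g$ at $\hat\beta$, gives $\|\hat g\|_{C^2}\le\epsilon^{-o(1)}$. Hence $\|(\hat g-G)\circ\psi_0\|_\infty\le\epsilon^{1-o(1)}$. The same lemma at $\beta_0$ gives $\|\hat g-G\|_{C^2}\le\epsilon^{1-o(1)}$. Taylor expansion in $\beta$ now yields

$$\|f-(\hat g-G)\circ\psi_0-\dot F_{\hat h}\|_\infty\le|\hat h|\,\epsilon^{1-o(1)}.\tag{B.1}$$

If $\epsilon=|\hat h|$, this gives $\epsilon\delta_m\le E_m(\dot F_{\hat h})\le\epsilon^{2-o(1)}$, which is impossible for large $n$. So $\epsilon=n^{-1/(2p+6)}$.

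Evaluate (B.1) at the sites, truncate $\hat g-G$ at degree $4b_n$, and apply (A.4). This gives

$$\sqrt n\,e^{-C\kappa_n}|\hat h|\le(\log n)^{q+1}+1+\sqrt n\,|\hat h|\,n^{-1/(2p+6)+o(1)} .$$

The last term can be absorbed on the left because $\kappa_n=o(\log n)$. This proves (ii).

**Part (iii).** We have $\|\dot F\|\le C\sqrt n\|G\|_{\mathcal F}$, which gives the upper bound. For unit $h$, the minimizer $g$ in (A.1) with $v=\dot Fh$ has $\|g\|_{\mathcal F}\le n^{1/2+o(1)}$. Hence $|S_0(g-T_{4b_n}g)|\le1$, and (A.4) gives the lower bound.

**Part (iv).** *Step 1: a conditional regression model.* Let $\mathcal J^\circ=\dot F^{\circ\top}\Sigma_0^{-1}\dot F^\circ$. Then $\|\mathcal J^\circ-\mathcal J_n\|\le n^{7/8+o(1)}$, so the two square roots differ by at most $n^{7/16+o(1)}$. By (ii) and (iii), we may replace $\mathcal J_n$ by $\mathcal J^\circ$, and $\mathcal J^\circ\succeq n^{1-o(1)}I$. Define

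$$U=\Sigma_0^{-1/2}\dot F^\circ(\mathcal J^\circ)^{-1/2},\qquad A_\theta=\Sigma_0^{1/2}\Sigma_\theta^{-1}\Sigma_0^{1/2},$$

$$X=\Sigma_0^{-1/2}Y,\qquad X'=\Sigma_0^{-1/2}(Y-S_0G^\circ),\qquad Z_\theta=U^\top A_\theta X'.$$

The matrix $U$ has orthonormal columns and is a function of $G^\circ$. The vector $X'$ is centered Gaussian and independent of $G^\circ$, with covariance $\Omega\preceq I$.

By Lemma A.8, $|U^\top A_\theta X-Z_\theta|\le n^{-1/8+o(1)}$ when $|l-l_0|\le b_n^{-1/2}$. Applying that lemma to each feature of degree at most $b_n/4$ gives $U^\top(I-\Omega)U=o_{\mathbb P}(1)$. Given $G^\circ$, the vector $Z:=Z_{\theta_0}$ is therefore centered Gaussian with covariance $I+o_{\mathbb P}(1)$.

For these $\theta$, and with $z=(\mathcal J^\circ)^{1/2}h$, Lemma A.7 becomes

$$\ell_n(\theta,\beta_0+h)=\ell_n(\theta,\beta_0)+z^\top Z_\theta-\tfrac12z^\top U^\top A_\theta Uz+o_{\mathbb P}(1).\tag{B.2}$$

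The maximum of this quadratic in $z$ is $W(\theta)=\frac12Z_\theta^\top(U^\top A_\theta U)^{-1}Z_\theta$.

*Step 2: dependence on $\theta$.* Use the coordinates $u=(\log(s/s_0),\,b_n\log(l/l_0),\,\log(t/t_0))$. By (Q1), the whitened $u$-derivatives of $\Sigma_\theta$ of orders one and two have bounded operator norm. Integrating the first derivative gives $e^{-C|u|}I\preceq A_\theta\preceq e^{C|u|}I$. The derivatives of $A_\theta$ through order two then have norm at most $Ce^{C|u|}$.

Given $G^\circ$, the squared Sobolev $H^2$ norm of $Z_\theta$ on a box of fixed size at $u$ has mean at most $Ce^{C|u|}$. In three dimensions $H^2$ embeds in $C^{0,1/2}$. Consequently:

- On any region $|u|\le o(\log b_n)$, we have $\sup W\le b_n^{o(1)}$ with probability tending to one, and the maximizing $h$ has norm at most $n^{-1/2+o(1)}$.
- At any random $\theta$ with $u=o_{\mathbb P}(1)$, we have $Z_\theta=Z+o_{\mathbb P}(1)$ and $W(\theta)=\frac12|Z|^2+o_{\mathbb P}(1)$.

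*Step 3: the maximizer.* Lemma A.9 and (Q5) put $\hat\theta$ and $\tilde\theta$ in a region of the first kind. By (B.2),

$$\ell_n(\hat\theta,\beta_0)+W(\hat\theta)+o_{\mathbb P}(1)\ge\ell_n(\hat\theta,\hat\beta)\ge\ell_n(\tilde\theta,\beta_0)+W(\tilde\theta)-o_{\mathbb P}(1).\tag{B.3}$$

Thus $\ell_n(\hat\theta,\beta_0)\ge\ell_n(\theta_0,\beta_0)-b_n^{o(1)}$. Markov's inequality and (Q4) show that $|D_n(\hat\theta-\theta_0)|\le b_n^{1/4}$ with probability tending to one. So $u=o_{\mathbb P}(1)$ at $\hat\theta$, and $W(\hat\theta)-W(\tilde\theta)=o_{\mathbb P}(1)$.

Now (B.3) says that $\hat\theta$ maximizes $\ell_n(\cdot,\beta_0)$ up to $o_{\mathbb P}(1)$. Then (Q4) makes $D_n(\hat\theta-\theta_0)$ tight, and (Q5) gives $D_n(\hat\theta-\tilde\theta)=o_{\mathbb P}(1)$. Both inequalities in (B.3) are equalities up to $o_{\mathbb P}(1)$. Hence $\hat h$ nearly maximizes the quadratic in (B.2), and

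$$(\mathcal J^\circ)^{1/2}\hat h=Z+o_{\mathbb P}(1),\qquad2\{\ell_n(\hat\theta,\hat\beta)-\ell_n(\tilde\theta,\beta_0)\}=|Z|^2+o_{\mathbb P}(1).\tag{B.4}$$

*Step 4: independence.* The coordinates of $\Delta_n$ are $\frac12(X^\top\Gamma_aX-\operatorname{tr}\Gamma_a)$, where $\|\Gamma_a\|\to0$ and $\|\Gamma_a\|_{\rm F}\le C$ by (Q1). In particular, $|\Gamma_aX|=O_{\mathbb P}(1)$.

Let $\theta_a$ be the point at which $D_n(\theta-\theta_0)$ is the $a$th coordinate vector. Taylor expansion and (Q1) give $\|A_{\theta_a}-I+\Gamma_a\|_{\rm F}\to0$. By Steps 1 and 2,

$$U^\top\Gamma_aX=Z-Z_{\theta_a}+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$

Put $w=\Omega U(U^\top\Omega U)^{-1}Z$. Given $G^\circ$, the vectors $X-w$ and $Z$ are independent. Also $|w-UZ|=o_{\mathbb P}(1)$, because $\|(I-\Omega)U\|^2\le\|U^\top(I-\Omega)U\|$. Replacing $X$ by $X-w$ therefore changes $\Delta_n$ by $o_{\mathbb P}(1)$. Together with (Q5) and (B.4), this gives the joint limit. ∎

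### B.2 Proof of Remark 3.2

The bounds in Lemmas A.1–A.4 are uniform in $\beta_0$. The proof of Lemma A.6 works with any nonincreasing lower bound for $e_m$ that satisfies (T), and its exceptional probabilities are uniformly summable. In the sequential proof of Lemma A.5, the true value may itself converge within $\mathcal B_0$. This gives uniformity.

For a matrix lengthscale, make a fixed linear change of feature coordinates so that the true kernel is isotropic. This preserves the assumptions and changes $e_m$ by a bounded factor. The proofs of (i) and (ii) use the other kernels only through (A.1), $\Sigma_{\theta,\beta}\succeq tI$ and $\|g\|_{\mathcal F}\le C\|g\|_\theta$. These still hold, with $l_-$ the smallest directional lengthscale. ∎

### B.3 Proof of Theorem 3.3

Let $m=b_n/4$, and let the unit vector $h$ and the polynomials $P_j\in\mathcal P_m$ attain $e_m$. With $\omega=\omega_{l_0}$, set

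$$g=\omega\;T_m(1/\omega)\sum_jP_j\,\partial_jT_mG .$$

This is $\omega$ times a polynomial of degree at most $3m$ whose coefficients are bounded by $C^m\|G\|_{\mathcal F}$. Hence $\|g\|_{\theta_0}\le n^{3/8+o(1)}\|G\|_{\mathcal F}$. Lemma A.1(a) gives

$$\|\dot F_h-g\circ\psi_0\|_\infty\le(Ce_m+n^{-1/8+o(1)})\|G\|_{\mathcal F}.$$

Take $\beta_n=\beta_0+\epsilon h$ with $\epsilon=2cr_n$, and put $\Delta=S_{\beta_n}-S_0$. Each entry of $\Delta G-\epsilon\dot Fh$ is $O(\epsilon^2\|G\|_{\mathcal F})$. Using $\epsilon g$ as a trial function in (A.1), we get

$$\|\Sigma_0^{-1/2}\Delta\|_{\rm HS}=\{\mathbb E|\Sigma_0^{-1/2}\Delta G|^2\}^{1/2}\le C\epsilon\sqrt n\,e_m+\epsilon n^{3/8+o(1)}+C\epsilon^2\sqrt n\le Cc+o(1).$$

The two covariance matrices differ by $\Delta S_0^*+S_0\Delta^*+\Delta\Delta^*$, and $\|\Sigma_0^{-1/2}S_0\|\le1$. Their whitened difference therefore has Frobenius norm $O(c)+o(1)$. For small $c$, the Gaussian Kullback–Leibler formula and Pinsker's inequality bound the total variation distance by $1/2$.

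The events $\{|\check\beta-\beta_0|<cr_n\}$ and $\{|\check\beta-\beta_n|<cr_n\}$ are disjoint, so the two error probabilities sum to at least $1/2$. Since $e_m\le C$, we have $r_n\ge cn^{-1/2}$.

If (T) fails, then $e_m\le m^{-am}$ infinitely often for some $a>0$. Every large integer equals $\lceil b_n/4\rceil$ for some $n$, so $e_{b_n/4}\le n^{-a/4+o(1)}$ infinitely often. ∎

### B.4 Proof of Corollary 3.4

Theorem 3.1(ii) and Lemmas A.1(d) and A.2(b) give $\|\hat g-G\|_{C^2}\le n^{-1/2+o(1)}$. Hence $\|\hat F-\dot F\|\le n^{o(1)}$.

Let $v=\dot Fh$ with $|h|=1$. The minimizers in (A.1) at $(\hat\theta,\hat\beta)$ and at $(\hat\theta,\beta_0)$ both have $C^2$ norm at most $n^{o(1)}$, so $|(S_{\hat\beta}-S_0)g|\le n^{o(1)}$ for each. The square roots of the two minima therefore differ by at most $n^{o(1)}$.

Since $\mathcal J_n\succeq n^{1-o(1)}I$ and $\|A_{\hat\theta}-I\|=o_{\mathbb P}(1)$, the first claim follows. The two limits follow from (B.4). ∎

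### B.5 Proof of Proposition 4.1

**(a)** Suppose that $\|V_{h,j}-P\circ\psi_0\|_\infty\le\epsilon$. Then $|P|\le\epsilon$ on the image of the open set, which contains a ball. By the Bernstein–Walsh inequality, $\|V_{h,j}\|_\infty\le C^m\epsilon$. Injectivity bounds $\max_j\|V_{h,j}\|_\infty$ below for unit $h$.

**(b)** For unit $h$, the oscillation of $V_h(x)=hx''$ on the fiber of $\psi_0$ through the center of $\mathcal X$ is bounded below. Hence $e_m\ge c$.

**(c)** Each layer is an analytic diffeomorphism of $\mathbb R^p$, so $\Phi_h=V_h\circ\psi_0^{-1}$ is real analytic on $\mathbb R^p$. Its Chebyshev expansion on a cube containing $\psi_0(\mathcal X)$ gives the upper bound.

For the lower bound, fix $y$ in the interior of $\psi_0(\mathcal X)$. Fix a real vector $v$ with $w^\top v\ne0$ for every nonzero weight vector $w$ in the network. Let $\mathcal D=\mathcal D_1\cup\mathcal D_2$, where

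$$\mathcal D_1=\{|\operatorname{Re}\zeta|>T\},\qquad\mathcal D_2=\{\operatorname{dist}(w^\top v\operatorname{Im}\zeta,\pi\mathbb Z)<\epsilon\text{ for every }w\}.$$

This set is open and connected. By simultaneous Diophantine approximation, it contains the boundaries of arbitrarily large squares centered at zero.

We claim that, for large $T$ and small $\epsilon$, the function $\zeta\mapsto\Phi_h(y+\zeta v)$ continues to $\mathcal D$ and is $O(1+|\zeta|)$ there. Invert the layers in reverse order. Suppose that the output of a layer is $y(\zeta)=y+\zeta v+r(\zeta)$, where $r$ is bounded and holomorphic, and $|\operatorname{Im}r|\le C\epsilon$ on $\mathcal D_2$. The input is $y(\zeta)+u$, where

$$u=-\sum_ja_j\tanh\{w_j^\top(y(\zeta)+u)+c_j\}.$$

On $\mathcal D_1$, the right side is a contraction of the ball $|u|\le2\sum_j|a_j|$. On $\mathcal D_2$, it is a contraction of the set $|\operatorname{Im}u|\le C'\epsilon$ for large $C'$. Here we use $\sum_j|a_j||w_j|<1$ and the bound $|\tanh'|\le\cos^{-2}\delta$ within distance $\delta$ of $\mathbb R+i\pi\mathbb Z$.

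The iterates starting from $u=0$ thus converge on $\mathcal D$ to a bounded holomorphic function with imaginary part $O(\epsilon)$ on $\mathcal D_2$. This closes the induction. All values of $\tanh$ and $\tanh'$ stay bounded, so the chain rule proves the claim.

The rest is the classical overconvergence argument of Ostrowski and Walsh. Suppose that $e_m^{1/m}\to0$ along a subsequence. Choose unit vectors $h_m\to h$ and vector polynomials $P_m$ attaining $e_m$. The function $(P_m-\Phi_{h_m})(y+\zeta v)$ is $o(1)^m$ on a real interval, and is at most $C^m$ on each compact subset of $\mathcal D$. By the two-constants theorem it tends to zero locally uniformly on $\mathcal D$.

By the maximum principle on the squares, $P_m(y+\zeta v)$ converges to an entire function. This function is $O(R)$ on squares of side $R\to\infty$, so it is affine. The second derivative of $\Phi_h$ at $y$ therefore vanishes in a dense set of directions. As $y$ was arbitrary, $\Phi_h$ is affine, contradicting $e_1>0$.

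For uniformity, let the true parameter also converge along the subsequence. On each compact subset of the limiting $\mathcal D$, the contractions persist for nearby weights and their fixed points vary continuously. The same contradiction follows. ∎

## C Proofs of the lemmas in Appendix A

### C.1 Proof of Lemma A.1

(a) We have $\sum_\alpha|\phi_{\alpha,\theta}(z)|^2=se^{2|\operatorname{Im}z|^2/l^2}$, which gives the first bound. The mean value inequality gives $\|g\|_{\mathcal F}^2\le C\int_{\mathbb C^q}|g|^2e^{-3|z|^2/l_-^2}$, which bounds the moments of $G$ and $G_m$. Cauchy's estimate at radius $\sqrt{|\alpha|}$ gives

$$|[y^\alpha]g|\le C^{|\alpha|}|\alpha|^{-|\alpha|/2}\|g\|_{\mathcal F}.\tag{C.1}$$

Summing over $|\alpha|>m$ bounds the Taylor remainder. Summing $\|\phi_{\alpha,\theta_0}\|_{C^2}\le C^{|\alpha|}|\alpha|^{-|\alpha|/2}$ bounds $G-G_m$.

(b) By the rank condition and compactness, each $\psi_\beta(\mathcal X)$ contains a ball of fixed radius. Apply the Bernstein–Walsh and Cauchy inequalities.

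(c) We have $|f|\ge\|f\|_\infty/2$ within distance $1/(2L)$ of a maximizer of $|f|$. That neighborhood contains at least $c(L\rho_n)^{-p}$ sites.

(d) Apply (b) and (c) to $T_{2b_n}g$, with $L=n^{o(1)}$. The remainder is at most $n^{-1+o(1)}\|g\|_{\mathcal F}$. ∎

### C.2 Proof of Lemma A.2

(a) Truncate each $g_j$ at degree $8b_n$, and move $\beta$ to a net of mesh $n^{-4}$. This changes $u$ by at most $n^{-7/2+o(1)}\sum_j\|g_j\|_{\mathcal F}$. The new vector lies in one of $O(n^{4d})$ deterministic subspaces of dimension $O(b_n^q)$. By the chi-squared tail bound, with probability tending to one, all projections of $\varepsilon$ onto these subspaces have squared norm $O(b_n^q+\log n)$, and $|\varepsilon|\le C\sqrt n$.

(b) Splitting the feature expansion at degree $8b_n$ gives $\log\det\Sigma_{(s_0,l_0,t)}\le n\log t+Cb_n^q\log n$. Using $G_{8b_n}$ in (A.1), we obtain, uniformly in $t$,

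$$-2\ell_n((s_0,l_0,t),\beta_0)\le n\log t+|\varepsilon|^2/t+O_{\mathbb P}\{(\log n)^{q+1}\}.$$

With $u=S_{\hat\beta}\hat g-S_0G$, we also have

$$-2\ell_n(\hat\theta,\hat\beta)\ge n\log\hat t+\|\hat g\|_{\hat\theta}^2+|\varepsilon-u|^2/\hat t .$$

Taking $t=\hat t$ and using (a) gives $\|\hat g\|_{\hat\theta}+|u|=O_{\mathbb P}\{(\log n)^q\}$. If the asserted supremum bound failed, Lemma A.1(c) with $L=n^{1/(p+3)+o(1)}$ would give $|u|^2\ge n^{1/(p+3)-o(1)}$, a contradiction.

Finally, take $t=\bar t:=|\varepsilon|^2/n=t_0+O_{\mathbb P}(n^{-1/2})$. The function $\log t+\bar t/t$ exceeds its minimum by at least $c(t-\bar t)^2$ on the parameter interval. Hence $n(\hat t-\bar t)^2\le n^{o(1)}$. ∎

### C.3 Proof of Lemma A.3

By John's ellipsoid theorem, there is a quadratic form $\mathcal Q$ on $\mathbb R^D$ with $N^2\le\mathcal Q\le DN^2$, where $N$ is evaluated at $\sum_ic_iv_i$. If fewer than $J$ eigenvalues of $\mathcal Q$ exceed $A^2$, the second alternative holds.

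Otherwise $N\ge A|c|/\sqrt D$ on a subspace of dimension $J$. Condition on $Z'$ and on the component of $\xi$ orthogonal to that subspace. The event then confines a standard Gaussian vector in $\mathbb R^J$ to a set of diameter at most $2\sqrt D/A$. ∎

### C.4 Proof of Lemma A.4

Let $H=\gamma_j$ be the given coordinate. Let $N(g)$ be the infimum of all $\lambda$ for which (A.2) has a solution, with $g$ in place of $G$ and both bounds multiplied by $\lambda$. This is a seminorm.

Let $k$ be the power of two in $[r^3,2r^3)$. Apply Lemma A.3 with $A=e^{r^2}$ and $J=\lceil r^2\rceil$ to the features that span $\{\omega_{l_0}(y)P(y_j):\deg P\le2k\}$. The first alternative proves the lemma. Suppose instead that $N(g)\le e^{r^2}\|g\|_{\theta_0}$ on a subspace of this span of codimension less than $J$. We derive a contradiction.

**Entire approximations to powers of $H$.** Let $\mathcal N=\{0,1,2,4,\dots,k\}$. Counting linear conditions gives a polynomial $Q$, with unit coefficient vector and degree at most $J|\mathcal N|=O(r^2\log r)$, such that $\omega_{l_0}(y)Q(y_j)y_j^i$ lies in the subspace for every $i\in\mathcal N$. These functions have $\theta_0$-norm at most $(C\sqrt k)^k$. For $i=0$ the norm is at most $e^{Cr^2\log^2r}$.

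Put $W=\omega_{l_0}(\gamma)Q(H)$. We obtain entire functions $f_i$, $i\in\mathcal N$, with

$$|f_i-WH^i|\le e^{-r^{7/2}/2}\quad\text{on }[-1,1],\tag{C.2}$$

$$|f_i|\le(C\sqrt k)^k\quad\text{and}\quad|f_0|\le e^{Cr^2\log^2r}\qquad\text{on }|\zeta|\le20r.$$

**Repeated squaring.** For $i=1,2,4,\dots,k/2$, the function $f_i^2-f_0f_{2i}$ is bounded by $e^{-r^{7/2}/3}$ on $[-1,1]$ and by $e^{Cr^3\log r}$ on $|\zeta|\le20r$. At points with $|\zeta|\le2r$, the segment has harmonic measure at least $c/\log r$ in that disc. This follows by comparison with $\log|\zeta+\sqrt{\zeta^2-1}|$. The two-constants theorem gives

$$|f_i^2-f_0f_{2i}|\le e^{-2k}\qquad\text{on }|\zeta|\le2r .$$

Consider a point of this disc at which $|f_0|\ge e^{-k}$. The ratios $w_i=f_i/f_0$ satisfy $|w_{2i}-w_i^2|\le1$ there. If $|w_i|\ge2$, it follows that $|w_{2i}|-1\ge(|w_i|-1)^2$. So either $|w_1|<2$, or $(|w_1|-1)^k\le|w_k|\le(C\sqrt k)^k$. In both cases,

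$$|w_1|\le Cr^{3/2}\qquad\text{wherever }|\zeta|\le2r\text{ and }|f_0|\ge e^{-k}.\tag{C.3}$$

**Removing the poles.** The range of $H$ is a bounded interval of length at least $r^{-1/3}$. By the Bernstein–Walsh inequality, $\max|Q(H)|\ge e^{-Cr^2\log^2r}$. Hence $|f_0(\zeta_0)|\ge e^{-Cr^2\log^2r}$ at some $\zeta_0\in[-1,1]$.

Apply Cartan's estimate with $R=3r$ and $\eta=r^{-20}$. On $|\zeta|\le2r$, outside at most $r^3$ discs of total radius at most $r^{-18}$, we have $|f_0|\ge e^{-Cr^2\log^3r}\ge e^{-k}$.

Choose $r'\in[r,2r]$ so that the circle $|z|=r'$ misses these discs. Let $\zeta\in[-1,1]$ have distance at least $r^{-9}$ from them. Cauchy's formula on the perforated disc and (C.3) give

$$w_1(\zeta)=\frac1{2\pi i}\oint_{|z|=r'}\frac{w_1(z)}{z-\zeta}\,dz+O(r^{3/2-18+9}).$$

Expanding $(z-\zeta)^{-1}=z^{-1}+\zeta z^{-2}+O(r^{-3})$ shows that the integral is within $O(r^{-1/2})$ of an affine function of $\zeta$, with slope $O(r^{1/2})$. By (C.2), $|w_1(\zeta)-H(\zeta)|\le Ce^{k-r^{7/2}/2}$.

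The excluded real points have measure $O(r^{-6})$, and $H$ is Lipschitz. So $H$ is within $O(r^{-1/2})$ of an affine function on all of $[-1,1]$. This contradicts the hypothesis for large $r$. ∎

### C.5 Proof of Lemma A.5

Suppose that $\beta_k\to\beta_*$ and that continuous functions $f_k$ converge uniformly to $f$. Suppose also that $f_k\circ\sigma$ is within $o(1)$ of an affine function, uniformly over $\beta_k$-segments $\sigma$. We claim that $f$ is an affine function of $\psi_{\beta_*}$.

Near an interior point, complete $y=\psi_{\beta_*}(x)$ to a chart $(y,z)$ using $p-q$ of the original coordinates. The maps $(\psi_{\beta_k},z)$ are also charts, and their inverses converge in $C^1$ on a common domain. Short line segments, and short arcs $\zeta\mapsto(y,z+\zeta^2w)$, pull back to $\beta_k$-segments. Thus $f$ is affine along all of them, so locally it is affine in $y$ and independent of $z$. Since $\psi_{\beta_*}$ is open on the connected interior of $\mathcal X$, these local affine functions agree. This proves the claim.

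If $\nu(\beta_k)\to0$ and $\beta_*\ne\beta_0$, the choice $f_k=\psi_{0,j}$ contradicts Assumption 3. If $\beta_*=\beta_0$ and $\nu(\beta_k)=o(|\beta_k-\beta_0|)$, take $f_k=(\psi_{\beta_k,j}-\psi_{0,j})/|\beta_k-\beta_0|$. Along a subsequence, $f_k\to V_{h,j}$ for a unit vector $h$ and every $j$. This contradicts $e_1>0$. ∎

### C.6 Proof of Lemma A.6

Write $V_hP=\nabla P(\psi_0)^\top V_h$. Condition (T) gives $\delta_m=m^{-o(m)}$. So, almost surely for large $m$, we have $\|T_mG\|_{C^2}\le m$ and $\|\dot F_h-V_hT_mG\|_\infty\le\delta_m$ for all unit $h$. By the Borel–Cantelli lemma, it suffices to show that the events

$$\mathcal E_m=\{\|T_mG\|_{C^2}\le m,\ \min_{|h|=1}E_m(V_hT_mG)\le2\delta_m\}$$

have summable probabilities for large $K$. By (Q2), for each fixed $k$ and large $m$, we may write

$$T_mG\overset{d}{=}G'+c^m\sum_{|\alpha|\le k}\xi'_\alpha y^\alpha,\tag{C.4}$$

with independent standard normal $\xi'_\alpha$, independent of $G'$.

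**The case $q=1$.** By the Hahn–Banach theorem, there is a linear map $\Pi:C(\mathcal X)\to\mathbb R^d$ with $\Pi V_h=h$ and $|\Pi f|\le\sqrt d\,E_m(f)/e_m$. By (C.4), the matrix of $h\mapsto\Pi(V_hT_mG)$ has the form $M=M'+c^m\xi'_1I$, with $M'$ independent of $\xi'_1$.

Its determinant is a monic polynomial of degree $d$ in $c^m\xi'_1$. Hence $|\det M|\ge(c^m/m^2)^d$, except with probability $O(m^{-2})$. On $\mathcal E_m$ we have $\|M\|\le Cm/e_m$, so the least singular value of $M$ is then at least $e^{-C\tau_m}$. This is incompatible with $\mathcal E_m$ if $K$ is large.

**The case $q\ge2$.** Take a net of mesh $\delta_m/m^2$ in the unit sphere. On $\mathcal E_m$, some net point $h$ has $E_m(V_hT_mG)\le3\delta_m$. At each net point, apply Lemma A.3 to (C.4) with

$$N(P)=E_m(V_hP)/(3\delta_m),\qquad A=\delta_m^{-1/2},\qquad J=2d,\qquad k=2J+1 .$$

If the first alternative always holds, then $\mathbb P(\mathcal E_m)\le Cm^{2d}\delta_m$, which is summable. We rule out the second alternative. Constants below do not depend on $K$.

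Put $\eta=3c^{-m}\delta_m^{1/2}$. Suppose that $E_m(V_hP)\le\eta|P|$ on a subspace of $\mathcal P_k$ of codimension less than $J$, where $|P|$ is the norm of the coefficient vector. Fix $j\le q$. For $i=1,2$, choose a polynomial $Q_i(y_i)$ of degree at most $2J$, with $|Q_i|=1$, such that both $Q_i$ and $y_jQ_i$ lie in the subspace. The Leibniz rule gives

$$Q_i(\psi_0)V_{h,j}=V_h(y_jQ_i)-\psi_{0,j}V_hQ_i .$$

So there are $P_i\in\mathcal P_{m+1}$ with $\|Q_i(\psi_0)V_{h,j}-P_i(\psi_0)\|_\infty\le C\eta$. In particular, $R=Q_2P_1-Q_1P_2$ is $O(\eta)$ on $\psi_0(\mathcal X)$.

Choose $\varrho\in[\eta^{-1/(4m)},2\eta^{-1/(4m)}]$ so that the circle $|\zeta|=\varrho$ has distance at least $c\varrho$ from the roots of $Q_1$. For large $K$, $\varrho$ exceeds any prescribed constant. Factoring $Q_1$ shows that $|Q_1|\ge c$ on the circle. With $y=(y_1,y')$, define

$$\Psi(y)=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\frac{P_1(\zeta,y')}{Q_1(\zeta)(\zeta-y_1)}\,d\zeta .$$

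By Cauchy's formula, $Q_2\Psi-P_2$ is the same integral with $R$ in place of $P_1$. By Lemma A.1(b), it is bounded on $\psi_0(\mathcal X)$ by $C\eta(C\varrho)^{m+k}\le C^m\eta^{1/2}$.

Now keep the first $2m$ terms of the geometric series for $(\zeta-y_1)^{-1}$. This gives $\Psi_m\in\mathcal P_{3m}$, with error at most $(C\varrho)^{m+1}(C/\varrho)^{2m}\le C^m\eta^{1/8}$ on $\psi_0(\mathcal X)$. Thus $f=V_{h,j}-\Psi_m\circ\psi_0$ satisfies

$$\|Q_2(\psi_0)f\|_\infty\le C^m\eta^{1/8}.$$

For large $K$ the right side is at most one. The image contains a ball of fixed radius on which $|Q_2|\ge c$, so $\Psi_m$ is bounded there. Hence $f$ has Lipschitz constant at most $C^m$.

Since $\nabla\psi_{0,2}$ never vanishes, each point of $\mathcal X$ is within distance $u$ of a point where $|Q_2(\psi_0)|\ge cu^{2J}$, for every $0<u<1$. Therefore $\|f\|_\infty\le C^m(u+\eta^{1/8}u^{-2J})$. Optimizing in $u$, and doing this for each $j$, gives $e_{3m}\le C^m\eta^c$. For large $K$ this contradicts $e_{3m}\ge e^{-\tau_m}$. This proves (A.3).

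**Discretization.** Let $m=4b_n$, $|h|=1$ and $f=\dot F_h-P\circ\psi_0$. Then $\|f\|_\infty\ge\delta_m$. By Lemma A.1(b), $f$ has Lipschitz constant at most $C^m(\|G\|_{\mathcal F}+\|f\|_\infty)$. Lemma A.1(c), with $L=e^{C\kappa_n}=n^{o(1)}$, gives (A.4). ∎

### C.7 Proof of Lemma A.7

Put $\eta=1/100$ and $\beta=\beta_0+h$. By (A.1), the forms $Y^\top\Sigma_{\theta,\beta}^{-1}Y$ and $(Y-\dot F^\circ h)^\top\Sigma_\theta^{-1}(Y-\dot F^\circ h)$ are the minima of $\|g\|_\theta^2+|\varepsilon-u_i(g)|^2/t$ for $i=1,2$, where

$$u_1(g)=S_\beta g-S_0G,\qquad u_2(g)=S_0g+\dot F^\circ h-S_0G .$$

Estimate (C.1) also applies to $G/\omega_l$, with a larger constant. So the trial function $\omega_lT_{8b_n}(G/\omega_l)$ has $\theta$-norm at most $n^{o(1)}$, and it gives $|u_i|\le n^{\eta+o(1)}$. By Lemma A.2(a), the minimizer of problem $i$ then satisfies $\|g\|_\theta+|u_i(g)|\le n^{\eta+o(1)}$.

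For either minimizer, Lemma A.1(d) gives $\|g-G\|_{C^2}\le n^{-1/2+\eta+o(1)}$. Taylor expansion in $\beta$ then gives $|u_1(g)-u_2(g)|\le n^{\eta-1/8+o(1)}$. By Lemma A.2(a) again, the two objective functions differ there by at most $n^{2\eta-1/8+o(1)}$. Hence the minima differ by $o_{\mathbb P}(1)$.

For the determinant, we have

$$\partial_{\beta_a}\log\det\Sigma_{\theta,\beta}=2\operatorname{tr}\{(\partial_{\beta_a}S_\beta)S_\beta^*\Sigma_{\theta,\beta}^{-1}\}.$$

By Lemma A.1(d), the matrix in braces has operator norm at most $n^{o(1)}$. Truncating functions at degree $8b_n$ shows that it is within $n^{-3}$ of a matrix of rank $O(b_n^q)$. Its trace is therefore at most $n^{o(1)}$ in absolute value. Integrating from $\beta_0$ to $\beta$ completes the proof. ∎

### C.8 Proof of Lemma A.8

Let $m=b_n/4$ and $\|g^\circ\|_{\theta_0}=1$. Write $g^\circ=\omega_{l_0}P$ and $\mu=(l^{-2}-l_0^{-2})/2=O(b_n^{-1/2})$. Then

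$$g^\circ=\sum_{j\ge0}\frac{\mu^j}{j!}\,\omega_l\,|y|^{2j}P .$$

On features of degree at most $k$, multiplication by $|y|^2$ has norm at most $C(k+2)$. The $j$th term therefore has $\theta$-norm at most

$$C^m(C|\mu|)^j\binom{m+j}{j}\le C_1^m(C_1|\mu|)^j .$$

The terms with $j>m$ have total norm at most $n^{-1/8+o(1)}$. The remaining terms have total norm at most $n^{o(1)}$, and involve only features of degree at most $3m$.

For a unit vector $v$, put $g=S_0^*\Sigma_\theta^{-1}v$, so that $v^\top\Sigma_\theta^{-1}S_0g^\circ=\langle g,g^\circ\rangle_\theta$. We have $\|g\|_\theta\le C$, which handles the terms with $j>m$. For $|\alpha|\le3m$, Cauchy's estimate and Lemma A.1(d) give

$$|\langle g,\phi_{\alpha,\theta}\rangle_\theta|=s^{-1/2}l^{|\alpha|}\sqrt{\alpha!}\,|[y^\alpha](g/\omega_l)|\le n^{3/8-1/2+o(1)} .$$

There are $O(b_n^q)$ such indices, which proves the bound. ∎

### C.9 Proof of Lemma A.9

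Fix $\epsilon>0$ and $0<\eta\le1/8$. Consider the region

$$\Lambda(\theta)\ge\epsilon\log b_n,\qquad|t-t_0|+|\beta-\beta_0|\le n^{-1/2+\eta}.$$

Choose the sites nearest to the points of a grid with about $\sqrt n$ points, and let $P'$ denote laws of this subsample. The subsample has polynomially small fill distance, so (Q3) applies to it.

Conditioning on $G$ shows that the Kullback–Leibler divergence between $P'_{\theta,\beta}$ and $P'_{\theta,\beta_0}$ is at most $C\sqrt n|\beta-\beta_0|^2$. This divergence bounds the squared Hellinger distance. Since passing to a subsample can only increase affinity,

$$\operatorname{Aff}(P_{\theta,\beta},P_{\theta_0,\beta_0})\le\operatorname{Aff}(P'_{\theta,\beta_0},P'_{\theta_0,\beta_0})+Cn^{-1/4+\eta}\le n^{-c_\epsilon}.$$

Here we used $b_n\log b_n\sim\log n$, and $c_\epsilon>0$ does not depend on $\eta$.

Use the coordinates $(D_n(\theta-\theta_0),\sqrt n(\beta-\beta_0))$. The region meets $n^{(d+1)\eta+o(1)}$ unit cubes. The affinity bound persists on their intersections with the parameter set, after decreasing $c_\epsilon$.

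In these coordinates, the whitened covariance derivatives have bounded Frobenius norm. For $\theta$, this follows from (Q1) and $\Sigma_{\theta,\beta}\succeq tI$. For $\beta$, it follows from $\|\Sigma_{\theta,\beta}^{-1/2}S_\beta\|\le1$ and $\|\partial_{\beta_a}S_\beta\|_{\rm HS}\le C\sqrt n$.

By (Q6), the probability that the likelihood ratio reaches one in the region is at most $n^{(d+1)\eta-c_\epsilon/2+o(1)}$. This tends to zero for small $\eta$. By hypothesis and Lemma A.2(b), the MLE satisfies the second inequality defining the region with probability tending to one. It must therefore violate the first. ∎
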